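\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\subf}{Sf}
\DeclareMathOperator{\rf}{Rf}
\DeclareMathOperator{\Win}{Win}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\card}{card}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sem}[1]{\lVert #1\rVert}
\newcommand{\GTS}{\ensuremath{\mathsf{GTS}}}

\begin{document}

\title{A short proof that bounded game-theoretic and bounded
compositional semantics for modal mu-calculus agree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Hella, Kuusisto and R\"onnholm proved that, for every ordinal $\Gamma>0$,
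their $\Gamma$-bounded game-theoretic semantics for the modal mu-calculus
agrees with the compositional semantics in which fixed points are replaced
by their $\Gamma$-th approximants. We give a short, self-contained proof of
this theorem for all such $\Gamma$, all Kripke models and all sentences. The
idea is to interpret each free variable of a subformula by the set of states
from which the verifier wins at that variable. Both directions then follow
from one computation with sets inside a single game. The argument needs no
termination proof, no renaming of variables and no transfer of strategies
between games.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen} is usually interpreted by fixed points
or by parity games. Hella, Kuusisto and R\"onnholm \cite{HKR} introduced a
\emph{bounded game-theoretic semantics} (bounded \GTS), in which ordinal
clocks take the place of the parity condition. On entering a fixed point
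formula, a player sets its clock below a given bound $\Gamma$, and each
return to the formula forces that player to decrease the clock. Their main
theorem \cite[Theorem~4.2]{HKR} states that the verifier, Eloise, has a
winning strategy exactly when the sentence is true with all fixed point
iterations stopped at stage $\Gamma$.

\paragraph{The aim and contribution of this article.}

We give a simpler proof of this theorem. The original argument first shows
that all plays are finite and renames the bound variables apart. It then
attaches to each position an invariant, which asserts the existence of an
assignment relating all clocks simultaneously to approximants. A forward
induction on plays turns the invariant into a strategy, and a separate
backward induction on the game tree recovers the invariant from a strategy.
Both inductions go through all rules of the game, with subcases for successor
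and limit values of the clocks.

We instead read the assignment off the game. Let $\Win(\varphi,c)$ be the set
of states from which Eloise wins at the subformula $\varphi$ with clocks $c$.
We show that
\begin{quote}
if each free variable $Y$ of $\varphi$ is interpreted as $\Win(Y,c)$,
then the value of $\varphi$ is $\Win(\varphi,c)$.
\end{quote}
For a sentence this is the theorem, and for a variable it is a tautology. At
a fixed point formula one observation suffices: a move from a variable bound
further out erases all clocks inside the formula, so the winning set of that
variable does not depend on them. The outer variables are therefore constant
parameters, whose values we never have to compute, and the rule for the
formula's own variable is just the recursion for its approximants.

Besides this computation we use two elementary facts, both proved below.
Winning positions can be recognised by looking one move ahead
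(Lemma~\ref{lem:step}), and approximants satisfy a recursion without case
distinctions (Lemma~\ref{lem:approx}).

\paragraph{Notes on related work.}

The two semantics, their equivalence and the consequence for the standard
semantics are due to \cite{HKR}. Our comparison above is with the detailed
proof in the appendix of the arXiv version. Measuring fixed point unfoldings
by ordinals goes back at least to Streett and Emerson \cite{SE}. Hella and
Vilander \cite{HV} turn clocks into infinitary approximant formulae in their
formula size game.

The closest later work is that of Ko{\l}odziejski and Klin, who prove an
adequacy theorem for their more general countdown $\mu$-calculus
\cite[Theorem~7]{KK}. They use induction on formulae with a transfinite
induction at the binders, and they write approximants as in
Lemma~\ref{lem:approx}. We share both features with them. Induction on
formulae is also a familiar route to adequacy of the parity game
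\cite{Venema,ALM}. The difference lies in the statement proved by induction.
In \cite{KK}, each formula and valuation has its own game, which stops at the
free variables. The hypothesis for $\psi$ thus concerns games that stop at
$X$, and these must then be related to the game for $\mu X\psi$, which
continues through $X$.\footnote{This comparison rests on the definitions and
the proof outline in the main text of \cite{KK}, not on the details in its
appendix.} Our hypothesis already concerns the game of the whole sentence, so
this step disappears, and no play or strategy occurs in the induction. We do
not treat the vectorial or unbounded operators of \cite{KK}.

\section{Preliminaries}

\subsection{Syntax}

We mostly keep the notation of \cite{HKR}. With $p$ ranging over proposition
symbols and $X$ over variables, called \emph{labels}, the formulae are
\[
\varphi ::= p \mid \neg p \mid X \mid \varphi\vee\varphi \mid
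\varphi\wedge\varphi \mid \Diamond\varphi \mid \Box\varphi \mid
\mu X\varphi \mid \nu X\varphi .
\]
Subformulae are always occurrences, that is, nodes of the syntax tree. We
write $\subf(\varphi)$ for the set of subformulae of $\varphi$, including
$\varphi$ itself, and $\subf_{\mu\nu}(\varphi)$ for the set of those of the
form $\mu X\psi$ or $\nu X\psi$. Here $\psi$ is called the \emph{body}.

The \emph{reference formula} $\rf(X)$ of an occurrence of $X$ is its nearest
ancestor of the form $\mu X\psi$ or $\nu X\psi$. A \emph{sentence} is a
formula in which every label occurrence has a reference formula. If $\varphi$
is a subformula of a sentence, a label occurrence $Y\in\subf(\varphi)$ is
\emph{free in $\varphi$} when $\rf(Y)$ is a proper ancestor of $\varphi$. The
same label may be bound any number of times.

\subsection{Standard compositional semantics}

Let $\M=(W,R,V)$ be a Kripke model of any cardinality. For $A\subseteq W$,
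let $\Diamond A$ be the set of states with some $R$-successor in $A$, and
$\Box A$ the set of states with all $R$-successors in $A$. An
\emph{assignment} $s$ maps labels to subsets of $W$, and $s[A/X]$ is $s$ with
its value at $X$ changed to $A$. The set $\sem{\varphi}_s$ of states where
$\varphi$ is true is given by
\begin{gather*}
\sem{p}_s=V(p),\qquad \sem{\neg p}_s=W\setminus V(p),\qquad \sem{X}_s=s(X),\\
\sem{\psi_1\vee\psi_2}_s=\sem{\psi_1}_s\cup\sem{\psi_2}_s,\qquad
\sem{\psi_1\wedge\psi_2}_s=\sem{\psi_1}_s\cap\sem{\psi_2}_s,\\
\sem{\Diamond\psi}_s=\Diamond\sem{\psi}_s,\qquad
\sem{\Box\psi}_s=\Box\sem{\psi}_s,
\end{gather*}
while $\sem{\mu X\psi}_s$ and $\sem{\nu X\psi}_s$ are the least and the
greatest fixed point of the operator $A\mapsto\sem{\psi}_{s[A/X]}$.

\subsection{Alternating reachability games}\label{sec:games}

Consider a set of \emph{positions}, each of which has a set of
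\emph{successors} and is owned by either Eloise or Abelard. In each round the
owner of the current position moves to a successor. If there is none, the
owner loses and the opponent wins. An infinite play is won by neither player.
A \emph{strategy} for a player is a partial map that selects successors at
that player's positions. It is \emph{winning from} a position if, starting
there, the player can always follow it and wins every play by doing so.

For a set $S$ of positions, let $\Pre(S)$ consist of Eloise's positions with
some successor in $S$ and Abelard's positions with all successors in $S$. The
next lemma is folklore, and its proof is the usual attractor construction.

\begin{lemma}\label{lem:step}
The set $E$ of positions from which Eloise has a winning strategy satisfies
$E=\Pre(E)$.
\end{lemma}

\begin{proof}
The sets $S_\alpha:=\Pre(\bigcup_{\beta<\alpha}S_\beta)$ increase with the
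ordinal $\alpha$, so they stabilise at a set $S=\Pre(S)$. The \emph{rank} of
$x\in S$ is the least $\alpha$ with $x\in S_\alpha$. At each of her positions
in $S$, let Eloise select a successor in $S$ of smaller rank. Every move of
Abelard from $S$ also stays in $S$ and lowers the rank. The resulting plays
are thus finite and end at Abelard's positions, so $S\subseteq E$. Outside
$S$, Eloise has no move into $S$, and Abelard always has a move that avoids
$S$. Making such moves he never loses, so $E\subseteq S$.
\end{proof}

\section{Bounded game-theoretic semantics}

From now on we fix a Kripke model $\M=(W,R,V)$, a sentence $\varphi_0$ and an
ordinal $\Gamma>0$.

\subsection{Bounded evaluation games}

A \emph{clock mapping} $c$ assigns an ordinal $c(\theta)\leq\Gamma$ to each
$\theta\in\subf_{\mu\nu}(\varphi_0)$. There are two ways of updating it. The
mapping $c[\gamma/\theta]$ is $c$ with its value at $\theta$ changed to
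$\gamma$. The mapping $c\langle\gamma/\theta\rangle$ makes the same change
and also \emph{resets} to $\Gamma$ the values at all fixed point subformulae
of the body of $\theta$.

\begin{definition}\label{def:game}
The positions of the \emph{$\Gamma$-bounded evaluation game} are all triples
$(w,\varphi,c)$ with $w\in W$, $\varphi\in\subf(\varphi_0)$ and $c$ a clock
mapping. Their owners and successors are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
$\varphi$ & owner & successors of $(w,\varphi,c)$\\
\hline
$p$ or $\neg p$, false at $w$ & Eloise & none\\
$p$ or $\neg p$, true at $w$ & Abelard & none\\
$\psi_1\vee\psi_2$ & Eloise & $(w,\psi_1,c)$ and $(w,\psi_2,c)$\\
$\psi_1\wedge\psi_2$ & Abelard & $(w,\psi_1,c)$ and $(w,\psi_2,c)$\\
$\Diamond\psi$ & Eloise & $(v,\psi,c)$ for $wRv$\\
$\Box\psi$ & Abelard & $(v,\psi,c)$ for $wRv$\\
$\theta=\mu X\psi$ & Eloise & $(w,\psi,c[\gamma/\theta])$ for $\gamma<\Gamma$\\
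$\theta=\nu X\psi$ & Abelard & $(w,\psi,c[\gamma/\theta])$ for $\gamma<\Gamma$\\
$X$, with $\rf(X)=\theta=\mu X\psi$ & Eloise &
  $(w,\psi,c\langle\delta/\theta\rangle)$ for $\delta<c(\theta)$\\
$X$, with $\rf(X)=\theta=\nu X\psi$ & Abelard &
  $(w,\psi,c\langle\delta/\theta\rangle)$ for $\delta<c(\theta)$\\
\hline
\end{tabular}
\end{center}
\end{definition}

These are the rules of \cite[Definition~3.2]{HKR}, with each ending position
presented as one where the loser cannot move. All plays are in fact finite
\cite[Proposition~3.4]{HKR}, but we shall not use this.

\subsection{Game-theoretic semantics}

\begin{definition}
For $\varphi\in\subf(\varphi_0)$ and a clock mapping $c$, let
\[
\Win(\varphi,c):=\{w\in W\mid
\text{Eloise has a winning strategy from }(w,\varphi,c)\}.
\]
We write $\M,w\Vdash^\Gamma\varphi_0$ if $w\in\Win(\varphi_0,c_0)$, where
$c_0$ is constantly $\Gamma$.
\end{definition}

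Lemma~\ref{lem:step} turns each row of the table into an equation. By the
first six rows, $\Win(\,\cdot\,,c)$ obeys the compositional clauses for
$p$, $\neg p$, $\vee$, $\wedge$, $\Diamond$ and $\Box$. For $\theta=\mu X\psi$
and each occurrence of $X$ with $\rf(X)=\theta$, we get
\begin{align}
\Win(\theta,c)&=\bigcup_{\gamma<\Gamma}\Win(\psi,c[\gamma/\theta]),
\label{eq:binder}\\
\Win(X,c)&=\bigcup_{\delta<c(\theta)}
\Win(\psi,c\langle\delta/\theta\rangle).
\label{eq:label}
\end{align}
For $\theta=\nu X\psi$ the same equations hold with intersections in place of
unions. Throughout, the empty intersection is $W$.

\section{Bounded compositional semantics}

The \emph{approximants} of an operator $F:\mathcal{P}(W)\to\mathcal{P}(W)$
are defined as follows, where $\lambda$ ranges over limit ordinals:
\begin{align*}
F_\mu^0&:=\emptyset, & F_\mu^{\gamma+1}&:=F(F_\mu^\gamma), &
F_\mu^\lambda&:=\textstyle\bigcup_{\gamma<\lambda}F_\mu^\gamma,\\
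F_\nu^0&:=W, & F_\nu^{\gamma+1}&:=F(F_\nu^\gamma), &
F_\nu^\lambda&:=\textstyle\bigcap_{\gamma<\lambda}F_\nu^\gamma.
\end{align*}

\begin{definition}\label{def:comp}
The sets $\sem{\varphi}^\Gamma_s$ are defined by the same clauses as
$\sem{\varphi}_s$, except that
\[
\sem{\mu X\psi}^\Gamma_s:=F_\mu^\Gamma
\quad\text{and}\quad
\sem{\nu X\psi}^\Gamma_s:=F_\nu^\Gamma,
\quad\text{where } F(A):=\sem{\psi}^\Gamma_{s[A/X]}.
\]
We write $\M,w\vDash^\Gamma\varphi_0$ if $w\in\sem{\varphi_0}^\Gamma_s$. As
$\varphi_0$ is a sentence, the choice of $s$ is immaterial.
\end{definition}

\begin{lemma}\label{lem:approx}
Each operator $F$ in Definition~\ref{def:comp} is monotone, and for every
ordinal $\gamma$ we have
\[
F_\mu^\gamma=\bigcup_{\delta<\gamma}F(F_\mu^\delta)
\qquad\text{and}\qquad
F_\nu^\gamma=\bigcap_{\delta<\gamma}F(F_\nu^\delta).
\]
\end{lemma}

\begin{proof}
By induction on $\varphi$, the set $\sem{\varphi}^\Gamma_s$ is monotone in
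$s$. Only fixed point formulae need comment. Let $s\subseteq t$ pointwise,
and let $F$ and $G$ be the operators of the body under $s$ and $t$. The
inductive hypothesis gives $F(A)\subseteq G(B)$ whenever $A\subseteq B$, so
$F_\mu^\gamma\subseteq G_\mu^\gamma$ and $F_\nu^\gamma\subseteq G_\nu^\gamma$
by induction on $\gamma$.

Now put $A_\gamma:=\bigcup_{\delta<\gamma}F(A_\delta)$. This sequence starts
at $\emptyset$, increases, and takes unions at limits. Since $F$ is monotone,
$A_{\gamma+1}=F(A_\gamma)$. Hence $A_\gamma=F_\mu^\gamma$. The case of $\nu$
is dual.
\end{proof}

We can now prove the main theorem of \cite{HKR}.

\begin{theorem}\label{thm:main}
For every ordinal $\Gamma>0$, Kripke model $\M$, state $w_0$ of $\M$ and
sentence $\varphi_0$,
\[
\M,w_0\vDash^\Gamma\varphi_0
\quad\text{iff}\quad
\M,w_0\Vdash^\Gamma\varphi_0 .
\]
\end{theorem}

\begin{proof}
Say that an assignment $s$ \emph{matches} $(\varphi,c)$ if $s(Y)=\Win(Y,c)$
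for every label occurrence $Y$ that is free in $\varphi$. We prove by
induction on $\varphi\in\subf(\varphi_0)$ that, for all $s$ and $c$,
\begin{equation}
\text{if $s$ matches $(\varphi,c)$, then }
\Win(\varphi,c)=\sem{\varphi}^\Gamma_s.
\tag{$*$}\label{eq:main}
\end{equation}
Every assignment matches $(\varphi_0,c_0)$, so this gives the theorem.

For a label, the conclusion of \eqref{eq:main} is its hypothesis. For
literals, $\vee$, $\wedge$, $\Diamond$ and $\Box$, both sides obey the same
clause, and $s$ matches $(\psi,c)$ for each immediate subformula $\psi$.

Let then $\varphi$ be $\theta=\mu X\psi$, and suppose that $s$ matches
$(\theta,c)$. Put $F(A):=\sem{\psi}^\Gamma_{s[A/X]}$, and let $D$ be the set
of clock mappings that agree with $c$ outside $\subf(\theta)$. We claim that
\begin{equation}
\Win(\psi,d)=F\bigl(F_\mu^{d(\theta)}\bigr)\quad\text{for all }d\in D,
\label{eq:body}
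\end{equation}
and argue by induction on $\gamma:=d(\theta)$. By \eqref{eq:main} for $\psi$,
it suffices to check that $s[F_\mu^\gamma/X]$ matches $(\psi,d)$. So let $Y$
be an occurrence that is free in $\psi$.
\begin{itemize}
\item Suppose that $\rf(Y)=\theta$, so that $Y$ is an occurrence of $X$. Each
mapping $d\langle\delta/\theta\rangle$ lies in $D$. Thus \eqref{eq:label},
the inductive hypothesis for $\delta<\gamma$ and Lemma~\ref{lem:approx} give
\[
\Win(Y,d)=\bigcup_{\delta<\gamma}\Win(\psi,d\langle\delta/\theta\rangle)
=\bigcup_{\delta<\gamma}F(F_\mu^\delta)=F_\mu^\gamma .
\]
\item Otherwise $\rho:=\rf(Y)$ is a proper ancestor of $\theta$. Then $Y$ is
free in $\theta$ and is not an occurrence of $X$. The mappings $c$ and $d$
differ only within the body of $\rho$, so $d(\rho)=c(\rho)$ and
$d\langle\delta/\rho\rangle=c\langle\delta/\rho\rangle$ for all
$\delta<c(\rho)$. Hence \eqref{eq:label}, or its $\nu$-version, gives
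\[
\Win(Y,d)=\Win(Y,c)=s(Y).
\]
\end{itemize}
This proves \eqref{eq:body}. Since each $c[\gamma/\theta]$ lies in $D$, it
follows from \eqref{eq:binder}, \eqref{eq:body} and Lemma~\ref{lem:approx}
that
\[
\Win(\theta,c)=\bigcup_{\gamma<\Gamma}F(F_\mu^\gamma)
=F_\mu^\Gamma=\sem{\theta}^\Gamma_s .
\]
For $\theta=\nu X\psi$, replace $F_\mu$ by $F_\nu$ and unions by
intersections.
\end{proof}

\begin{example}
Take the sentence $\nu X\Box\mu Y(\Diamond Y\vee(p\wedge X))$ used in
\cite{HKR}, and write a clock mapping as a pair $(\alpha,\beta)$ with the
outer clock first. A move from $X$ resets $\beta$, so
$B_\alpha:=\Win(X,(\alpha,\beta))$ depends only on $\alpha$. For fixed
$\alpha$, equation \eqref{eq:label} therefore reads
\[
\Win(Y,(\alpha,\beta))=\bigcup_{\delta<\beta}
G_\alpha\bigl(\Win(Y,(\alpha,\delta))\bigr),
\]
where $G_\alpha(A):=\Diamond A\cup(V(p)\cap B_\alpha)$. Its solution is
$(G_\alpha)_\mu^\beta$, whatever the set $B_\alpha$ may be. The equation for
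$X$ now becomes $B_\alpha=\bigcap_{\delta<\alpha}\Box\,(G_\delta)_\mu^\Gamma$,
which is the recursion for the outer approximants.
\end{example}

As in \cite{HKR}, a large enough bound recovers the standard semantics. Here
$\card(W)^+$ denotes the successor cardinal of $\card(W)$.

\begin{corollary}
Suppose that $\Gamma\geq\card(W)^+$, or that $W$ is finite and
$\Gamma\geq\card(W)$. Then $\M,w_0\Vdash^\Gamma\varphi_0$ iff $\varphi_0$ is
true at $w_0$ in the standard semantics.
\end{corollary}

\begin{proof}
For a monotone $F$, the sets $F_\mu^\gamma$ increase, lie inside every fixed
point of $F$, and are constant from the first $\gamma$ with
$F_\mu^{\gamma+1}=F_\mu^\gamma$. Each earlier step adds a new state, so this
$\gamma$ has cardinality at most $\card(W)$, whence $\gamma\leq\Gamma$. Thus
$F_\mu^\Gamma$ is the least fixed point of $F$, and dually $F_\nu^\Gamma$ is
the greatest. Induction on $\varphi$ now gives
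$\sem{\varphi}^\Gamma_s=\sem{\varphi}_s$ for all $s$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion and future directions}

The equivalence of the two bounded semantics follows from the one-move
equations of the evaluation game, once free labels are interpreted by their
own winning sets. The proof of Theorem~\ref{thm:main} uses nothing about
Eloise's winning region $E$ beyond $E=\Pre(E)$, and it uses the resetting of
clocks at one point only, to keep the outer labels constant. That step is not
available in the $f$-bounded games of \cite{HKR}, where each player has a
single clock that is never reset. It would be interesting to see what
compositional description the one-move equations yield for those games.

\end{document}
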